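# A CONFOUNDED COHORT BREAKS THE CURSE OF HORIZON: LONG-TERM DOSE-PATH RESPONSE FROM TRIALS OF LOGARITHMIC LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Long-term effects of time-varying treatments are often estimated by pairing a small randomized trial with a large cohort that has hidden confounding. Existing guarantees over long horizons require an accurate model of the dynamics or of the bias, or dynamics that forget their past. We show that none of these is needed. Suppose that the surrogate window is Markov under intervention, that one-step density ratios are bounded, and that the cohort takes each dose with probability at least $p$. Then, however strong the confounding, the mean outcome at visit $T$ can be estimated within $\varepsilon$ by a trial that gives each participant about $\log(T/\varepsilon)/\log\frac1{1-p}$ doses. Sustained doses need $\tilde O((T/\varepsilon)^2)$ participants per entry visit. All $d^T$ paths over $d$ doses need $O((T/\varepsilon)^{2+\lambda+\gamma})$, where $\lambda=\log d/\log\frac1{1-p}$ and $\gamma>0$ is arbitrary. These sizes do not depend on the state space, and the cohort's dynamics need only be learned to constant accuracy. We prove that the duration and the exponent $2+\lambda$ are optimal, even for adaptive trials. Without the cohort, a micro-randomized trial can need exponentially many participants in $T$.

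## 1 INTRODUCTION

Chronic outcomes respond to whole sequences of doses, and no trial can assign every sequence or follow its participants indefinitely. Routine records cover long periods and many subjects, but their doses were chosen for unrecorded reasons. Data fusion tries to obtain the reach of the records with the validity of the trial.

Our starting point is the window-based framework WSCF of Anonymous (2027). It reweights a cohort toward a trial in each window, fits a surrogate transition model, and rolls that model forward. Its alignment theorem is qualitative and assumes Lipschitz weights. Its rollout theorem assumes a contractive model with uniformly small one-step error. That accuracy must ultimately come from the trial, because the cohort's transitions are biased, and a small trial cannot supply it on a rich state space. For a single treatment, a cohort with non-vanishing bias does not even improve the minimax rate (Chen et al., 2021). This leaves the premise of the approach open: *can a confounded cohort substantially reduce the experiment needed to learn long-term responses, when nothing is known about the form of its bias?*

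It can, and the saving can be exponential. Let $P$ be the causal transition kernel of a dose, and let $Q$ be the confounded kernel seen in the cohort. If a fraction $p$ of subjects take that dose, then $P\ge pQ$. Each causal transition therefore behaves like an observed one with probability $p$. The process may remember its past forever, but any memory that is invisible in the cohort is lost at the geometric rate $1-p$. The lasting memory passes through a bounded number of singular directions of $Q$. The trial measures short-lag moments along these directions, and a renewal equation extends them to visit $T$. The cohort only chooses the coordinates, so its bias does not enter the answer. Our contributions are as follows:

- We give an estimator whose trial duration is logarithmic, and whose trial size is polynomial, in $T/\varepsilon$. It needs no smoothness in the state, no mixing, no contraction and no consistent nuisance estimator (Theorem 2). Continuous dose paths are also covered (Corollary 1).
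- We show that the required cohort size is independent of $\varepsilon$ and logarithmic in $T$ (Proposition 2).
- We prove that the duration is optimal, including its leading constant, and that the exponent of $\varepsilon$ is optimal, even when the cohort law is known exactly (Theorem 3).
- We prove that the cohort cannot be dropped (Theorem 4), and that the bound on its transition density cannot simply be removed (Proposition 3).

## 2 RELATED WORK

**Long-term treatment effect estimation.** Data-fusion methods identify long-term effects through latent unconfoundedness or proxies (Athey et al., 2020; Imbens et al., 2025; Kawato, 2026). For continuing treatments, Tran et al. (2024) build on Kallus & Uehara (2022) to obtain root-$n$ inference from short experiments. They need estimates of a value function and a density ratio whose errors have product $o(n^{-1/2})$. Neither function need be learnable under our assumptions. The closest rate result is that of Hu & Wager (2023), who obtain a minimax exponent determined by the mixing time. Our exponent has the same form, with the mixing time replaced by $1/\log\frac1{1-p}$, and it applies to systems that never mix.

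**Confounding.** The inequality $P\ge pQ$ underlies the bounds of Manski (1990). Zhang & Bareinboim (2019) use such bounds to accelerate the learning of tabular treatment regimes. Kallus & Zhou (2020) and Bruns-Smith (2021) derive sensitivity intervals, which do not shrink to a point. Kallus et al. (2018) correct a cohort with a trial under a parametric model of the bias.

**Techniques.** Splitting a kernel along a minorant is due to Nummelin (1978) and Athreya & Ney (1978). Lemma 1 is a time-varying form of a quasi-compactness argument (see Hennion, 2007). Singular functions serve as coordinates for dynamics in Wu & Noé (2020). Recovering memory matrices from short-lag moments is the Mori–Zwanzig or transfer-tensor method (Cerrillo & Cao, 2014; Aristoff et al., 2023). Our lower bounds hide latent states by random labels, as in Foster et al. (2022) and Jia et al. (2024). Our addition is to show that confounded data supply coordinates with a guaranteed memory decay, and that this decay determines the cost of the trial.

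## 3 PRELIMINARY

Let $t=0,\dots,T$ index visits. The window $X_t$ of surrogates and covariates takes values in a standard Borel space $\mathcal X$. The full state is $W_t=(X_t,U_t)$, where $U_t$ is an optional persistent hidden component. Dose $A_t$ is given between visits $t$ and $t+1$. The doses of interest form a set $\mathcal A$ of size $d$, and the cohort may use other doses too. Kernels act on functions by $Pf(w)=\int P(w,dw')f(w')$.

Write $P_t^a$ for the transition kernel of the state when dose $a$ is imposed, and $\nu_0$ for the baseline law. The target is the dose-path response
$$\mu(\bar a)=\nu_0P_0^{a_0}\cdots P_{T-1}^{a_{T-1}}h,\qquad \bar a\in\mathcal P\subseteq\mathcal A^T, \tag{1}$$
where $h(X_T)\in[0,1]$ is a known function. It is either the outcome itself or its regression on the final window, which the cohort supplies under mean exchangeability. A uniform error in $h$ changes (1) by at most that error.

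**Cohort.** In the cohort, $X_t$ has law $\tilde\nu_t$. Let $Q_t^a(x,\cdot)$ be the law of $X_{t+1}$ given $X_t=x,A_t=a$, with density $q_t^a(x,\cdot)$ relative to $\tilde\nu_{t+1}$.

**Trial.** For each entry visit $s\le T$, a group of $n$ independent participants has states drawn from $\nu_s$. Each is observed while receiving $\min(k,T-s)$ doses. The dose string is drawn independently of the state, with known probabilities. The corresponding segment of every target path has probability at least $1/\Lambda$. Thus $\Lambda=d$ suffices for sustained doses, and $\Lambda=d^k$ for all paths.

Groups may share participants. One micro-randomized trial, with independent uniform doses over the whole horizon, is a special case. If $P_t^a$ and $\nu_t$ do not depend on $t$, one short trial serves for every $s$.

### 3.1 IDENTIFICATION ASSUMPTIONS

The following hold for all $t$ and $a\in\mathcal A$. Statements about states are understood $\nu_t$-almost everywhere.

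**Assumption 1 (Markov under intervention).** *Under imposed or randomized doses, $W_t$ is Markov with kernels $P_t^a$.*

**Assumption 2 (One-step overlap).** *For a constant $C\ge1$: (i) $q_t^a\le C$; (ii) $\nu_tP_t^a\le C\nu_{t+1}$; (iii) the $X$-marginal $\nu_t^X$ of $\nu_t$ satisfies $\nu_t^X\le C\tilde\nu_t$.*

**Assumption 3 (Cohort minorization).** *For known $\kappa\in(0,1]$ and $\theta\in(0,1)$, the kernel*
$$K_t^a(w,dw'):=\kappa\,q_t^a(x,x')\,\nu_{t+1}(dw')$$
*satisfies $K_t^a\le P_t^a$ and $K_t^a1\ge1-\theta$.*

A2 concerns single transitions, so the density ratio of a long target path may be very large. A3 is not a mixing condition, since $K_t^a(w,\cdot)$ depends on the starting state. It allows, for example, a bit that is preserved forever. In the main case it follows from positivity.

**Proposition 1 (Sources of minorization).** *Suppose that the trial recruits from the cohort population, so that $\nu_t$ is the cohort law of $W_t$. Then A3 holds with $\theta=1-\kappa$ in each of the following cases.*

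*(a) Confounding of any strength. Let $W_t=X_t$. In the cohort, let the potential next window $X_{t+1}(a)$ have law $P_t^a(X_t,\cdot)$ given $X_t$, and equal $X_{t+1}$ when $A_t=a$. If $\Pr(A_t=a\mid X_t)\ge p$, take $\kappa=p$.*

*(b) Bounded distortion. If $W_t=X_t$ and $Q_t^a\le\Gamma P_t^a$, take $\kappa=1/\Gamma$.*

*(c) Persistent hidden confounders. Let the cohort follow the kernels $P_t^a$, with doses depending arbitrarily on the history of $W$. Suppose that, for every dose used, $P_t^a$ has a density relative to a fixed product measure whose $U$-factor is a probability. If changing $(u,u')$ changes this density by a factor at most $\Gamma$, take $\kappa=\Gamma^{-2}$.*

Case (a) places no restriction on the dependence between $A_t$ and $X_{t+1}(a)$. Case (b) applies to continuous doses. It also applies to a new treatment, with $Q_t^a$ taken to be the cohort kernel of standard care.

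The trial population may differ from the cohort. If the entry laws change by unknown factors in $[1/D,D]$, then A3 still holds with $\kappa/D$ in place of $\kappa$ and $(1-\theta)/D^2$ in place of $1-\theta$. No alignment weights have to be estimated.

### 3.2 COHORT REPRESENTATIONS

All function and operator norms refer to the laws $\nu_t$, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** *An $(\eta,B)$-representation consists of known maps $\phi_t^a,\psi_{t+1}^a:\mathcal X\to\mathbb R^B$ with $|\phi_t^a|\le1$ and $|\psi_{t+1}^a|\le B$, such that*
$$G_t^af(w):=\phi_t^a(x)^\top\int\psi_{t+1}^a(x')f(w')\,\nu_{t+1}(dw')$$
*satisfies $\|K_t^a-G_t^a\|_{2\to2}\le\eta$ and $\|K_t^a-G_t^a\|_{2\to\infty}\le3C^2$.*

The representation approximates the *confounded* kernel. It may remain far from the causal one.

## 4 METHODOLOGY

We first express the target through memory matrices that decay geometrically. We then learn the representation and bound the rollout error. All proofs are in the Appendix.

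### 4.1 IDENTIFICATION THROUGH A RENEWAL EQUATION

Fix a path and drop the dose superscripts, so that $\phi_t=\phi_t^{a_t}$ and $\psi_s=\psi_s^{a_{s-1}}$. Put $E_t=P_t-G_t$.

**Lemma 1 (Decay of the residual dynamics).** *Under A1–A3, for every $\vartheta\in(\theta,1)$ there is $\eta=\eta(C,\theta,\vartheta)\in(0,1]$ such that every $(\eta,B)$-representation satisfies*
$$\|E_s\cdots E_{t-1}f\|_2\le2\vartheta^{t-s}\|f\|_\infty\qquad(s\le t).$$

From now on, $\vartheta$ and this $\eta$ are fixed. At the two ends set $\psi_0=1$ and $\phi_T=h$. For $0\le s\le t\le T$, define the window moments and the memory matrices
$$F_{s,t}=\int\psi_s\,(P_s\cdots P_{t-1}\phi_t)^\top d\nu_s,\qquad M_{s,t}=\int\psi_s\,(E_s\cdots E_{t-1}\phi_t)^\top d\nu_s .$$
The trial measures $F_{s,t}$ for $t-s\le k$. The target is $\mu(\bar a)=F_{0,T}$.

**Lemma 2 (Renewal equation).** *In spectral norm, $\|F_{s,t}\|\le B$ and $\|M_{s,t}\|\le2B\vartheta^{t-s}$. Moreover,*
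$$F_{s,t}=M_{s,t}+\sum_{u=s}^{t-1}M_{s,u}F_{u+1,t}. \tag{2}$$

Equation (2) is exact for any choice of features. The cohort is needed only to make $M_{s,t}$ decay.

### 4.2 ESTIMATION OF THE REPRESENTATION

**Lemma 3 (Spectral representation).** *Let $\bar g(x,x')\in[0,C]$ define, by integration against $\nu_{t+1}$, an operator within $\eta/2$ of $K_t^a$ in $\|\cdot\|_{2\to2}$. Let $\bar\nu_t,\bar\nu_{t+1}$ be probability laws on $\mathcal X$ with $\nu^X_j\le2C\bar\nu_j$ for $j=t,t+1$. A truncated singular value decomposition of $\bar g$ under these laws satisfies Definition 1 with $B=\lceil16C^4/\eta^2\rceil$.*

When the cohort law is known, take $\bar g=\kappa q_t^a$ and $\bar\nu=\tilde\nu$. This works on any state space, and $B$ depends only on $(C,\theta,\vartheta)$. A finite cohort also suffices.

**Proposition 2 (Cohort size).** *In case (a) of Proposition 1, under A2, there are $\omega,c_0>0$ depending only on $(C,p,\eta)$ with the following property. Let $\mathcal X$ be partitioned into $N$ cells, each of mass at least $\nu_{\min}$ under every $\nu_t$. Suppose that each $q_t^a$ is within $\omega$, in $L^2(\nu_t\otimes\nu_{t+1})$, of a function of the two cells. Then*
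$$n_0\ge c_0\,\nu_{\min}^{-1}\log(2dTN/\alpha)$$
*cohort subjects yield an $(\eta,B)$-representation with probability at least $1-\alpha$.*

For $N$ states of comparable probability, the approximation condition is automatic and $n_0=\tilde O(N)$. The causal kernel is never assumed to respect the partition.

### 4.3 ROLLOUT ERROR WITHOUT CONTRACTION

Given estimates $\hat F_{s,t}$ for $t-s\le k$, solve (2) in order of increasing lag:
$$\hat M_{s,t}=\hat F_{s,t}-\sum_{u=s}^{t-1}\hat M_{s,u}\hat F_{u+1,t}\quad(t-s\le k),\qquad \hat M_{s,t}=0\quad(t-s>k). \tag{3}$$
Then compute, backward from $s=T$,
$$\hat v_s=\hat M_{s,T}+\sum_{u=s}^{T-1}\hat M_{s,u}\hat v_{u+1}. \tag{4}$$
Let $\hat\mu(\bar a)$ be $\hat v_0$ clipped to $[0,1]$.

**Theorem 1 (Controlled rollout error).** *Let $k\ge1$ and $\beta=1+2B/(1-\vartheta)$. If $\|\hat F_{s,t}-F_{s,t}\|\le\delta$ whenever $t-s\le k$, then*
$$|\hat\mu(\bar a)-\mu(\bar a)|\le6TB^2\big(\beta\vartheta^k+4\beta^2k\delta\big).$$

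The error grows linearly in the horizon, although no stability constraint is imposed on the fit.

## 5 THE ESTIMATOR

**Representation module.** Learn $(\phi,\psi)$ from the cohort, independently of the trial.

**Window module.** Within the group entering at visit $s$, compute
$$\hat F_{s,t}=\frac1n\sum_{i=1}^n\rho_i\,\psi_s(X_{i,s})\phi_t(X_{i,t})^\top,\qquad \rho_i=\frac{\mathbf 1\{A_{i,s:t-1}=a_{s:t-1}\}}{\Pr(A_{s:t-1}=a_{s:t-1})}. \tag{5}$$

**Rollout module.** Apply (3) and (4). This takes $O(Tk^2B^3)$ operations per path.

**Theorem 2 (End-to-end bound).** *Assume A1–A3 and use a representation from Lemma 3. There are $c_1,c_2$ depending only on $(C,\theta,\vartheta,d)$ such that, for $\varepsilon,\alpha\in(0,\frac12)$, the choices*
$$k=\left\lceil\frac{\log(c_1T/\varepsilon)}{\log(1/\vartheta)}\right\rceil,\qquad n\ge c_2\,\Lambda\,\frac{T^2}{\varepsilon^2}\log^3\frac{T}{\varepsilon\alpha}$$
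*give $\max_{\bar a\in\mathcal P}|\hat\mu(\bar a)-\mu(\bar a)|\le\varepsilon$ with probability at least $1-\alpha$.*

For sustained doses, $\Lambda=d$, so the rate is root-$n$ up to logarithms. For all paths, $\Lambda=d^k$. Taking $\vartheta$ close to $\theta$ gives, for any fixed $\alpha$ and $\gamma>0$,
$$n=O\big((T/\varepsilon)^{2+\lambda+\gamma}\big),\qquad \lambda=\frac{\log d}{\log(1/\theta)}. \tag{6}$$
A path that maximizes $\hat\mu$ is then within $2\varepsilon$ of the best of all $d^T$ paths.

**Corollary 1 (Continuous doses).** *Let A1–A3 hold for all $a\in[0,1)$, and let the cohort law be known. Suppose that $\sup|P_t^af-P_t^{a'}f|\le L|a-a'|\sup|f|$. With independent uniform trial doses, $k=O(\log(T/\varepsilon))$ and $n=(T/\varepsilon)^{O(1)}\log(1/\alpha)$ suffice to estimate $\mu$ within $\varepsilon$ uniformly on $[0,1)^T$, with probability at least $1-\alpha$. The implied constants depend only on $(C,\theta,L)$.*

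## 6 LOWER BOUNDS

We examine the guarantee through three research questions. In this section $W_t=X_t$, and the trial recruits from the cohort population. We measure a trial by the largest number $m$ of participants observed at one visit. The design of Theorem 2 has $m\le(k+1)n$.

**RQ1: Can the trial be shorter or smaller?**

**Theorem 3 (Duration and size).** *Fix $\theta\in(0,1)$ and $0<p\le1-\theta$ with $dp<1$. Put $C=8/(1-dp)$ and $\kappa=1-\theta$, and let $\theta^T\le\varepsilon\le\theta^2/256$. Consider a trial with adaptively chosen doses and an estimator that knows the cohort law. Suppose that its maximal error over $\mathcal P$ is at most $\varepsilon$ with probability at least $2/3$ in every finite-state model satisfying A1–A3. Then, for constants $c_3,c_4>0$ depending only on $(\theta,d)$:*

*(i) Even if $\mathcal P$ is one sustained path, and whatever the finite value of $m$,*
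$$k\ge\frac{\log(T/\varepsilon)-\log\log(T/\varepsilon)}{\log(1/\theta)}-c_3 .$$

*(ii) If $d\ge2$ and $\mathcal P=\mathcal A^T$, then*
$$m\ge c_4\left(\frac{T}{\log(T/\varepsilon)}\right)^{1+\lambda}\varepsilon^{-(2+\lambda)} .$$

*The hard models belong to case (a) of Proposition 1, with propensity $p$.*

In this range, Theorems 2 and 3 give the minimal duration as $(1+o(1))\log(T/\varepsilon)/\log(1/\theta)$. They determine $m$ up to a factor $T\,(T/\varepsilon)^{o(1)}$. In particular, the minimal size is $\varepsilon^{-(2+\lambda)+o(1)}$ when $T=\varepsilon^{-o(1)}$. Taking $\theta=1-p$ shows that this sharpness holds within the model of unrestricted confounding strength.

**RQ2: Is the cohort necessary?**

**Theorem 4 (Necessity of the cohort).** *There are models with $2N$ states, two doses and an unconfounded fair-coin cohort, satisfying A1–A3 with $C=2$ and any $\theta$, for which the following holds. Let the trial have a fixed recruitment and follow-up schedule, with at most $k\ge1$ adaptively chosen doses per participant. Suppose that the two sources together observe at most*
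$$m\le\frac{\min\{N,\,2^{T/(2k)}\}}{48k}$$
*subjects at each visit. Then every estimator of $\mu(1,\dots,1)$ errs by at least $1/2$ with probability at least $3/8$ in one of these models.*

Here a micro-randomized trial over the whole horizon has the same law as the cohort. Taking $k=1$, such a trial alone needs more than $\min\{N,2^{T/2}\}/48$ participants. Over long horizons, some source must therefore supply about $N$ subjects. Proposition 2 shows that the confounded source can do so.

**RQ3: Is the bounded cohort density necessary?**

**Proposition 3.** *Let $T\ge3$. Keep A1, A2(ii)–(iii) with $C=2$, and the hypotheses of Proposition 1(a) with $p=1-\theta$, but drop A2(i). Then no trial with $k<T$ and finite $m$ can guarantee error below $\theta^2/2$ with probability $2/3$, even for one sustained path and a known cohort law.*

## 7 CONCLUSION

A cohort with unrestricted confounding can reveal which features of a subject carry long-term memory, even though it misstates how they respond to treatment. With this information, a trial of logarithmic duration and polynomial size suffices. The cohort's propensity determines both the optimal duration and the optimal accuracy exponent.

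Three limitations remain. The upper and lower bounds on trial size differ by a factor of about $T$. We have not determined the best exponent for continuous doses. Our constants are not optimized, and they can be large when $C$ is large or $\vartheta$ is close to $\theta$.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 The Identification Layer

*Proof of Proposition 1.* Since $\nu^X_{t+1}=\tilde\nu_{t+1}$, we have $K_t^a1=\kappa$. It remains to show $K_t^a\le P_t^a$.

In case (a), for every measurable $S$,
$$P_t^a(x,S)\ge\Pr(X_{t+1}(a)\in S,\ A_t=a\mid X_t=x)\ge p\,Q_t^a(x,S).$$
Case (b) is immediate.

In case (c), let $f(x',u'\mid x,u)$ be the density of $P_t^a$. The density $\tilde f(x'\mid x)$ of $Q_t^a$ is an average of values of $f$ with the same $(x,x')$. Hence $\tilde f(x'\mid x)\le\Gamma f(x',u'\mid x,u)$.

The density $g(x',u')$ of $\nu_{t+1}$ is a mixture of transition densities, so $g(x',u')\le\Gamma g(x',u'')$. Averaging over $u''$ gives $g(x',u')\le\Gamma g(x')$ for its marginal $g(x')$. Thus $q_t^a\nu_{t+1}$ has density $\tilde f(x'\mid x)\,g(x',u')/g(x')\le\Gamma^2f$. □

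*Proof of Lemma 1.* Write $E_t=R_t+\Delta_t$, where $R_t=P_t-K_t$ and $\Delta_t=K_t-G_t$. By A3, $R_t$ is a nonnegative kernel of mass at most $\theta$, so $\|R_t\|_{\infty\to\infty}\le\theta$. Also $(R_tf)^2\le P_t(f^2)$, so A2(ii) gives $\|R_t\|_{2\to2}\le\sqrt C$.

Call a product $R_u\cdots R_{u+j-1}\Delta_{u+j}$, with $j\ge0$, a block of length $j+1$. The two bounds in Definition 1 show that its $2\to2$ norm is at most
$$b_j=\min\{3C^2\theta^j,\ \eta C^{j/2}\}.$$
Since $\vartheta>\theta$, dominated convergence gives $\sum_{j\ge0}b_j\vartheta^{-j-1}\to0$ as $\eta\to0$. Choose $\eta$ so that this sum is at most $1/2$.

Expand $E_s\cdots E_{t-1}$ into words in $R$ and $\Delta$. Each word factors uniquely into $i\ge0$ blocks followed by a run of $R$'s. The length $l$ of that run is determined by the block lengths, and the run sends $f$ to a function of norm at most $\vartheta^l\|f\|_\infty$. Therefore
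$$\|E_s\cdots E_{t-1}f\|_2\le\vartheta^{t-s}\|f\|_\infty\sum_{i\ge0}\Big(\sum_{j\ge0}b_j\vartheta^{-j-1}\Big)^i\le2\vartheta^{t-s}\|f\|_\infty.\qquad\square$$

*Proof of Lemma 2.* For unit vectors $y,z$, we have $|y^\top\psi_s|\le B$ and $|z^\top\phi_t|\le1$. Markov kernels do not increase the supremum norm, which bounds $F_{s,t}$. Lemma 1 bounds $M_{s,t}$. Telescoping gives
$$P_s\cdots P_{t-1}=E_s\cdots E_{t-1}+\sum_{u=s}^{t-1}E_s\cdots E_{u-1}\,G_u\,P_{u+1}\cdots P_{t-1}.$$
By Definition 1, $G_uP_{u+1}\cdots P_{t-1}\phi_t^\top=\phi_u^\top F_{u+1,t}$. Apply the display to $\phi_t^\top$ and integrate against $\psi_s\,d\nu_s$ to obtain (2). □

### A.2 The Estimation Layer

*Proof of Lemma 3.* Let $\bar G:L^2(\bar\nu_{t+1})\to L^2(\bar\nu_t)$ have kernel $\bar g$. Its Hilbert–Schmidt norm is at most $C$. Keep the singular triples $(s_j,u_j,v_j)$ with $s_j>\xi:=\eta/(4C)$. There are at most $C^2/\xi^2\le B$ of them.

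Use the versions $v_j=\bar G^*u_j/s_j$, and set $\phi=(\bar Gv_j)_j/C$ and $\psi=C(v_j)_j$, padded with zeros. Bessel's inequality, applied to the rows and columns of $\bar g$, gives $|\phi|\le1$ and $|\psi|\le C^2/\xi\le B$ everywhere.

Under $\bar\nu$, the kernel $\bar g-\phi^\top\psi$ has operator norm at most $\xi$. Multiplication by $d\nu^X/d\bar\nu\le2C$ maps $L^2(\nu^X)$ to $L^2(\bar\nu)$ with norm at most $\sqrt{2C}$. Applying this to both arguments of the bilinear form shows that the norm under $\nu$ is at most $2C\xi=\eta/2$. This proves the first bound in Definition 1.

Each row of $\phi^\top\psi$ is an orthogonal projection of a row of $\bar g$. Its norm is thus at most $C$ under $\bar\nu_{t+1}$, and at most $C\sqrt{2C}$ under $\nu_{t+1}$. Since $\kappa q\le C$, we get $\|K-G\|_{2\to\infty}\le C+C\sqrt{2C}\le3C^2$. □

*Proof of Proposition 2.* Fix $t,a$. For cells $x,y$, let $\nu(x),\nu'(y)$ be their masses at visits $t,t+1$. Put
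$$\pi(x)=\Pr(X_t\in x,A_t=a),\qquad J(x,y)=\Pr(X_t\in x,A_t=a,X_{t+1}\in y),\qquad g=\frac{pJ}{\pi\nu'}.$$
Then $g$ is the cell average of $pq$ under $\Pr(X_t\in\cdot,A_t=a)\otimes\nu_{t+1}$. This measure lies between $p$ times $\nu_t\otimes\nu_{t+1}$ and $\nu_t\otimes\nu_{t+1}$ itself. Cell averaging is an orthogonal projection, so $0\le g\le C$ and $\|g-pq\|_{L^2}\le p^{-1/2}p\,\omega\le\omega$.

The operator norm of a kernel on cells is the spectral norm of its matrix with entries scaled by $\sqrt{\nu(x)\nu'(y)}$. Hats will denote empirical frequencies. The scaled matrix of $g^\circ=p\hat J/(\pi\nu')$ is an average of $n_0$ independent matrices $Z$, each with at most one nonzero entry. Since $p\nu\le\pi$, we have $\|Z\|\le1/\nu_{\min}$. The matrices $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ are diagonal. Their entries are row or column sums of $(p\nu/\pi)g$, and so are at most $CN\le C/\nu_{\min}$.

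We use the matrix Bernstein inequality (Tropp, 2012). For independent centered $N\times N$ matrices $Y_i$ with $\|Y_i\|\le R$, and $\sigma^2=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$, it states that
$$\Pr\Big(\big\|\textstyle\sum Y_i\big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).$$
Combine it with multiplicative Chernoff bounds and a union bound. For $c_0$ large in terms of $(C,p,\omega)$, with probability at least $1-\alpha$ and for all $t,a$, we have $\|g^\circ-g\|_{2\to2}\le\omega$, and the ratios $\hat\pi/\pi$, $\hat\nu/\nu$, $\hat\nu'/\nu'$ lie in $[1-\omega,1+\omega]$. Take $\omega\le1/2$.

The computable kernel $\hat g=p\hat J/(\hat\pi\hat\nu')$ rescales the rows and columns of $g^\circ$ by $1+O(\omega)$. Hence $\|\hat g-g\|_{2\to2}=O(C\omega)$. Let $\bar g$ be the $[0,C]$-valued cell kernel closest to $\hat g$ in the operator norm under the empirical masses. That norm is within a factor $2$ of the true one, and $g$ is a candidate. So $\|\bar g-pq\|_{2\to2}=O(C\omega)$, which is at most $\eta/2$ for small $\omega$.

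Apply Lemma 3, taking $\bar\nu$ to be $\nu$ with its cell masses rescaled to the empirical ones. Only those masses enter the computation. □

### A.3 The Rollout Layer

*Proof of Theorem 1.* Form strictly upper triangular block matrices $\mathbf F,\mathbf M,\hat{\mathbf M}$, indexed by $0,\dots,T+1$, by placing the $(s,t)$ matrix in position $(s,t+1)$. Use the submultiplicative norm $\|\mathbf N\|=\max_i\sum_j\|\mathbf N_{ij}\|$. Lemma 2 gives
$$(I-\mathbf M)^{-1}=I+\mathbf F,\qquad\|I-\mathbf M\|\le\beta,\qquad\|I+\mathbf F\|\le3TB.$$
Put $\xi=\beta\vartheta^k+4\beta^2k\delta$. If $3TB\xi>1/2$, the claimed bound exceeds $1$ and clipping proves it. So assume $3TB\xi\le1/2$.

*Step 1 (memory matrices).* Let $\mathbf D$ contain $\hat F_{s,t}-F_{s,t}$ for $t-s\le k$ and zeros elsewhere. Then $\|\mathbf D\|\le2k\delta$ and $\beta\|\mathbf D\|\le1/2$. Define $\mathbf M'$ by $I-\mathbf M'=(I+\mathbf F+\mathbf D)^{-1}$. The resolvent identity gives
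$$\mathbf M'-\mathbf M=(I-\mathbf M)\,\mathbf D\,(I-\mathbf M').$$
Hence $\|I-\mathbf M'\|\le2\beta$ and $\|\mathbf M'-\mathbf M\|\le4\beta^2k\delta$.

At lags up to $k$, the blocks of $\mathbf M'$ satisfy (3), so they equal those of $\hat{\mathbf M}$. At larger lags $\hat{\mathbf M}$ vanishes, and the blocks of $\mathbf M$ have row sums at most $\beta\vartheta^k$. Thus $\|\hat{\mathbf M}-\mathbf M\|\le\xi$.

*Step 2 (rollout).* Let $v,\hat v$ be the last block columns of $(I-\mathbf M)^{-1}$ and $(I-\hat{\mathbf M})^{-1}$, measured by their largest block norm. Then $v_0=\mu(\bar a)$, $\|v\|\le B$, and $\hat v$ solves (4). Also
$$\hat v-v=(I+\mathbf F)(\hat{\mathbf M}-\mathbf M)\hat v .$$
So $\|\hat v-v\|\le3TB\xi\|\hat v\|$. This gives $\|\hat v\|\le2B$, and then $\|\hat v-v\|\le6TB^2\xi$. □

*Proof of Theorem 2.* Condition on the representation. By A1 and randomization, (5) is unbiased. Each entry of a summand is bounded by $\Lambda B$ and has second moment at most $\Lambda B^2$.

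Each window moment depends on at most $k+2$ doses. Across all target paths there are thus at most $N_*=(T+1)(k+1)d^{k+2}B^2$ entries. Let $L_*=\log(2N_*/\alpha)$. If $n\ge\Lambda L_*$, Bernstein's inequality and a union bound make every entry accurate to $3B\sqrt{\Lambda L_*/n}$, with probability at least $1-\alpha$. Independence between groups is not used.

Theorem 1 therefore applies to all paths with $\delta=3B^2\sqrt{\Lambda L_*/n}$. Taking $c_1=12B^2\beta$ makes its first term at most $\varepsilon/2$. Both $k$ and $L_*$ are $O(\log(T/(\varepsilon\alpha)))$, so a large $c_2$ does the same for the second term. □

*Proof of Corollary 1.* Take $\vartheta=(1+\theta)/2$, and assume $L\ge1$. Round doses to a grid of mesh $\varepsilon/(2LT)$. By telescoping, this changes $\mu$ by at most $\varepsilon/2$. Construct a representation at every grid dose. We replace the weights in (5) by sparse-grid weights (Smolyak, 1963).

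Let $I_j(a)$ be the dyadic interval of length $2^{-j}$ containing $a$. Set $w_0^a=1$ and $w_j^a=2^j\mathbf 1_{I_j(a)}-2^{j-1}\mathbf 1_{I_{j-1}(a)}$. The operators $D_{t,j}=\int w_j^a(a')P_t^{a'}da'$ sum over $j$ to $P_t^a$, and $\|D_{t,j}\|_{\infty\to\infty}\le2L\,2^{-j}$. For the window $(s,t)$, use
$$\rho=\sum_{j_s+\dots+j_{t-1}\le J}\ \prod_{u=s}^{t-1}w_{j_u}^{a_u}(A_u),\qquad|\rho|\le2^J\binom{J+k}{k}\le2^{2J+k}.$$
Since the doses are independent, the bias of $\hat F_{s,t}$ is at most
$$B\sum_{j_s+\dots+j_{t-1}>J}\ \prod_u2L\,2^{-j_u}\le B\,2^{-J/2}(8L)^k .$$
Theorem 1 requires $k=O(\log(T/\varepsilon))$ and $\delta$ of order $\varepsilon/(Tk)$. Some $J=O(\log(T/\varepsilon))$ makes the bias at most $\delta/2$, and $|\rho|$ is then polynomial in $T/\varepsilon$. The logarithm of the number of grid windows is $O(\log^2(T/\varepsilon))$. Hoeffding's inequality and a union bound finish the proof. □

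### A.4 The Lower-Bound Layer

*Proof of Theorem 3.*

*Step 1 (scales).* Let $\ell$ be the largest integer with $\lfloor T/\ell\rfloor\theta^\ell\ge32\varepsilon$, and put $H=\lfloor T/\ell\rfloor$. The range of $\varepsilon$ gives $1\le\ell<T$. Since $\lfloor T/(\ell+1)\rfloor\ge H/4$, maximality gives
$$32\varepsilon\le H\theta^\ell\le128\varepsilon/\theta. \tag{7}$$
Hence $H\theta^{\ell-1}\le1/2$. Let $r$ be the least integer with $H\theta^r\le1/2$. Then $1\le r<\ell$, and $\tau:=\theta^r$ lies in $(\theta/(2H),1/(2H)]$.

We also have $\ell\le\log(T/\varepsilon)/\log(1/\theta)$ and $H\ge T/(2\ell)$. With (7), these show that $\ell$ is at least the right side of (i), for a suitable $c_3$.

*Step 2 (models).* The observed state is $(c,z,f,y)\in[N]\times\{\pm1\}\times\{0,1\}\times\{\pm1\}$. It is initially uniform, and $h=(1+y)/2$. Unknown labels $\sigma_t:[N]\to\{\pm1\}$ define the latent sign $\zeta=\sigma_t(c)z$. Every transition draws a fresh uniform cell $c'$ and sets $z'=\sigma_{t+1}(c')\zeta'$.

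Divide the first $H\ell$ transitions into $H$ blocks of length $\ell$. Each block has either a key in $\mathcal A^\ell$ or no key. At position $j$ of a block, a dose in $\mathcal A$ produces one of two moves.

- *Background move, with probability $1-\theta$.* Draw $\zeta'$ uniformly. Set $f'=0$ if $j\le r$, and $f'=f$ otherwise. Keep $y'=y$, except that $y'$ is drawn uniformly when $j=\ell$ and $f=1$.
- *Hidden move, with probability $\theta$.* Set $f'=1$ if $j=1$, and $f'=f$ otherwise. Generate $\zeta',y'$ as in the background move, with one exception when the dose equals letter $j$ of the key. In that case, set $\zeta'=1$ if $j=1$, set $\zeta'=\zeta$ if $1<j<\ell$, and set $y'=\zeta$ if $j=\ell$ and $f=1$.

After the last block, both moves keep $f,y$ and draw $\zeta'$ uniformly. An additional standard-care dose draws the whole next state uniformly.

The cohort takes each dose of $\mathcal A$ with probability $p$, and standard care otherwise. The potential move for the dose actually taken is a background move. The potential move for each other dose in $\mathcal A$ is a background move with probability $(1-\theta-p)/(1-p)$. Each potential move then has the required marginal law, so the model belongs to case (a).

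The cohort kernel $Q_t^a$ is the background kernel, which gives A3. Every state has cohort mass at least $(1-dp)/(8N)$, and every transition probability is at most $1/N$, which gives A2. The cohort law depends on neither the labels nor the keys. Under each $\nu_t$, the pair $(c,\zeta)$ is uniform and independent of $(f,y)$.

*Step 3 (responses).* Under a path in $\mathcal A^T$, we have $f=1$ before position $\ell$ exactly when the first $r$ moves of the block were hidden. This has probability $\tau$ and is independent of earlier blocks. On this event, $y'$ has mean $\theta^{\ell-r}$ if the doses equal the key, and mean zero otherwise. Consequently
$$\mu(\bar a)=\frac12+\frac{\theta^\ell}2\sum_{i=1}^H(1-\tau)^{H-i}\,\mathbf 1\{\bar a\text{ matches the key of block }i\}.$$
Since $(1-\tau)^H\ge1/2$, each matched block contributes at least $\theta^\ell/4\ge8\varepsilon/H$.

*Step 4 (masking).* Give the labels independent uniform priors. Define a masked experiment that uses a fresh label for every participant at every visit. The two experiments can be coupled to agree unless two participants share a cell at the same visit. That event has probability at most $(T+1)m^2/N$, and we choose $N$ to make it at most $1/100$.

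In the masked experiment, the observed $c$ and $z$ are independent noise. The evolution of $f$ does not depend on the keys. The move types after position $r$ leave no trace in the observations until $y'$ is generated. Moreover, $\zeta$ is conditionally uniform for a participant who entered inside the current block or departed from its key.

The keys therefore affect the conditional law of a new observation in just one situation: a participant has received an entire key and has $f=1$ before position $\ell$. Then $y'$ has mean $\theta^{\ell-r}$ instead of zero.

*Step 5 (duration).* Suppose that $k<\ell$. The masked experiment then has the same law when every key is $(a,\dots,a)$ as when there are no keys. The responses to the sustained dose $a$ differ by at least $8\varepsilon$. Two disjoint events would each have probability at least $2/3-1/100$, which is impossible. So $k\ge\ell$, proving (i).

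*Step 6 (size).* Draw the keys independently and uniformly, and let $\hat a$ maximize $\hat\mu$. When the estimator succeeds, $\hat a$ is within $2\varepsilon$ of optimal, so it misses at most $H/4$ keys. In the masked experiment, some block is therefore matched with probability at least $\frac34(\frac23-\frac1{100})>0.49$.

Fix the other keys so that this inequality still holds. Let $\mathbb P_v$ be the law when this block has key $v$, and $\mathbb P_\varnothing$ the law when it has none. Under $\mathbb P_\varnothing$, the probability of matching $v$, averaged over $v$, is $d^{-\ell}\le1/4$.

The expected number of participants who receive a full string of $\mathcal A^\ell$ in this block and have $f=1$ before position $\ell$ is at most $m\tau$. Each tests exactly one key. Against that key, the divergence contributed is
$$-\tfrac12\log\big(1-\theta^{2(\ell-r)}\big)\le\frac{\theta^{2(\ell-r)}}{2(1-\theta^2)}.$$
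The chain rule, which is valid for adaptive designs, gives
$$d^{-\ell}\sum_v\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_v)\le\frac{m\,\theta^{2\ell}}{2(1-\theta^2)\,\tau\,d^{\ell}}.$$
By the Pinsker and Jensen inequalities, the left side is at least $2(0.24)^2$. Now use $d^\ell=\theta^{-\lambda\ell}$, $\tau\ge\theta/(2H)$ and (7). Up to constants depending on $(\theta,d)$,
$$m\gtrsim\tau\,\theta^{-(2+\lambda)\ell}\gtrsim H^{1+\lambda}\varepsilon^{-(2+\lambda)}.$$
The bounds on $H$ and $\ell$ in Step 1 give (ii). □

*Proof of Theorem 4.* The state is $(c,z)\in[N]\times\{\pm1\}$, initially uniform, with fresh cells and latent sign $\zeta=\sigma_t(c)z$ as above. Fix $\sigma_T\equiv1$ and $h=(1+z)/2$, and let $b\in\{\pm1\}$ be unknown.

At the first transition, dose $1$ sets $\zeta'=b$ and dose $0$ sets $\zeta'=-b$. At later transitions, dose $1$ preserves $\zeta$ and dose $0$ redraws it. All cohort marginals are uniform and $Q=P$, so the assumptions hold with $\kappa=1-\theta$. The target is $(1+b)/2$. Give the remaining labels independent uniform priors.

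*Step 1 (symmetry).* Form a multigraph with a root representing visit $0$ and vertices $(t,c)$ for $t\ge1$. Its edges are all observed first transitions, all trial transitions, and all cohort transitions with dose $1$.

Suppose that the root's component does not reach visit $T$. Flipping $b$ and all labels in that component then preserves both the prior and the likelihood. The factors that describe an adaptive choice of doses depend only on the data. So the total variation distance between the two mixture laws is at most the probability that the root is connected to visit $T$.

*Step 2 (counting paths).* The cells are independent and uniform, and the cohort doses are independent fair coins. If there is a connection, there is a self-avoiding one, and it has at least $T$ edges. Split it into maximal runs along a single subject. A run is specified by its subject, direction and length, with at most $2m$ choices for the first two, and at most $m$ for the first run.

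At each junction, two subjects share a cell. Self-avoidance makes the transitions distinct, and makes the cell variables used at different junctions distinct. A description with these properties is realized with probability $N^{-i}2^{-j}$, where $i$ counts its junctions and $j$ counts its cohort transitions after visit $0$.

Put $x=2^{1/(2k)}$, and weight each description by $x^{\text{length}-T}\ge1$. Summed over its length, a cohort run contributes at most $\sum_{j\ge1}(x/2)^j\le3k$. A trial run contributes at most $\sum_{j=1}^kx^j\le3k$. Allowing a factor $2$ for the first edge, the connection probability is at most
$$2x^{-T}\cdot3km\sum_{i\ge0}\Big(\frac{6km}N\Big)^i\le12km\,2^{-T/(2k)}\le\frac14 .$$
Every test of $b$ therefore errs with probability at least $3/8$ under one of the mixtures, and hence in one of the models. An estimate with error below $1/2$ determines $b$. □

*Proof of Proposition 3.* Use the states $(c,z)$ and the outcome of the preceding proof, with one random labeling $\sigma$ shared by visits $1,\dots,T-1$. All transitions other than the first and last hold the state fixed.

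At the first and last transitions, a background move draws a uniform state. A hidden move draws a uniform cell, and sets $\zeta'=b$ at the first transition and $z'=\zeta$ at the last. The dose of interest produces a hidden move with probability $\theta$. In the cohort it is taken with probability $1-\theta$, exactly when its potential move is a background move. Standard care always produces a background move.

The stated assumptions hold, and the cohort law does not depend on $(\sigma,b)$. The sustained response is $(1+b\theta^2)/2$.

If $k<T$, no participant undergoes both end transitions. There are at most $(T+1)m$ participants, so for large $N$ they occupy different cells with probability at least $0.99$. On that event each label is used by one participant only, and the law of the data does not depend on $b$. The two responses differ by $\theta^2$, which proves the claim. □
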